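# A Short Moment Proof for Riemannian Stochastic Weakly Convex Optimization Under Heavy-Tailed Noises

Claude

*Autonomous unpublished manuscript*

## Abstract

The Riemannian stochastic subgradient method (SsGD) is known to converge with high probability for weakly convex objectives on the Stiefel manifold under sub-Weibull($\theta$) noise. The existing proof rests on a sub-Weibull Freedman inequality and treats three ranges of $\theta$ separately. We give one elementary argument for all $\theta\ge 1/2$. A comparison of two binomial expansions shows that the $L^k$ norm of the usual potential grows by $O(\eta_t^2)$ in a step of size $\eta_t$, and Markov's inequality finishes the proof. The resulting bound implies the original one and removes one of its terms, including the factor $\log(T/\delta)^{\theta-1}$. We also prove the companion guarantees for clipped SsGD under a bounded $p$-th central moment.

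## 1 Introduction

We study the problem

$$\min_{x\in \mathrm{St}(n,r)} f(x)=\mathbb E_{\zeta\sim D}[f(x,\zeta)], \tag{1}$$

where $\mathrm{St}(n,r)=\{x\in\mathbb R^{n\times r}:x^\top x=I\}$ and $f$ is weakly convex but possibly nonsmooth. Robust subspace recovery and orthogonal dictionary learning are two examples (Li et al., 2021).

The paper *Riemannian Stochastic Weakly Convex Optimization Under Heavy-Tailed Noises*, cited below as [S], analyzes subgradient methods for (1). Its main result, Theorem 4.1, bounds a weighted average of a squared stationarity measure with high probability under sub-Weibull noise.

Following Zhu et al. (2025), the proof in [S] expands a squared distance into terms that are linear and quadratic in the noise. The linear terms are controlled by the sub-Weibull Freedman inequality of Madden et al. (2024), which needs an almost sure bound on their coefficients. The quadratic terms need a second concentration inequality. A union bound and an absorption argument in each of three ranges of $\theta$ complete the proof.

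These steps become unnecessary if the noise is left inside the square. After one iteration, the potential is at most a nonnegative number plus the squared norm of a vector perturbed by centered noise. The integer moments of such an expression can be estimated directly.

### 1.1 MAIN CONTRIBUTIONS

- We prove Theorem 4.1 of [S] under the same assumptions, with no martingale concentration inequality, truncation, union bound or case distinction in $\theta$. The probabilistic argument consists of Lemma A.1 and Appendix C.1. The two geometric facts it uses are proved in Appendix B.

- Our bound has no term in $\max_t\eta_t$. In particular, the factor $\log(T/\delta)^{\theta-1}$, which [S] and Zhu et al. (2025) suggest may be intrinsic, can be removed from their estimate.

- For completeness, we derive the high-probability and in-expectation bounds for clipped SsGD, with known or unknown horizon, from a single calculation.

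## 2 Related Work

### 2.1 WEAKLY CONVEX OPTIMIZATION IN EUCLIDEAN SPACE

Using the Moreau envelope as a potential for the stochastic subgradient method is due to Davis & Drusvyatskiy (2019), who telescope its expectation. We keep their deterministic argument and telescope an $L^k$ norm. Zhu et al. (2025) proved the Euclidean versions of the theorems of [S]. Their paper and [S] are the closest earlier work.

### 2.2 WEAKLY CONVEX OPTIMIZATION OVER RIEMANNIAN MANIFOLDS

Li et al. (2021) carried the envelope analysis to the Stiefel manifold through a Riemannian subgradient inequality and a nonexpansiveness property of the polar retraction. Second-order bounds for general retractions appear in Boumal et al. (2019). Appendix B reproves these known facts in the form we need.

### 2.3 HIGH-PROBABILITY ANALYSIS UNDER HEAVY-TAILED NOISES

For sub-Gaussian noise, Harvey et al. (2019) and Madden et al. (2024) propagate the moment generating function of a process that controls its own noise variance. This does not extend directly to $\theta>1/2$, where the squared noise may have no exponential moment. For convex objectives, Eldowa & Paudice (2023) obtain sub-Weibull bounds similar in shape to ours, by normalizing with a running maximum and applying two martingale tail bounds. The recent analyses of smooth SGD by Tong et al. (2026) and Wu (2026) also use martingale concentration. Wu works, as we do, with the objective gap plus the accumulated stationarity measure.

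Moment recursions are also established tools. The inequality

$$\|Y+X\|_{L^q}^2\le\|Y\|_{L^q}^2+(q-1)\|X\|_{L^q}^2,\qquad \mathbb E[X\mid Y]=0,\quad q\ge2$$

(Pinelis, 1994; Rio, 2009) and its variants are applied to stochastic approximation by Durmus et al. (2021) and Li et al. (2025). Used in our recursion, it would give $\log(1/\delta)^{2\theta+1}$, one power too many. Lemma A.1 is a sub-Weibull version without that loss. Its technique, symmetrization followed by a termwise comparison of even moments, is classical in hypercontractivity (Bonami, 1970; Kwapień & Woyczyński, 1992). Our contribution is the observation that this estimate, applied to the unexpanded envelope inequality, proves the whole theorem.

For the clipped method we use standard bias and variance estimates (Zhang et al., 2020; Sadiev et al., 2023), a batch bound of the type due to von Bahr & Esseen (1965), and the exponential calculation underlying Freedman (1975). That part streamlines known arguments.

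### 2.4 NOTATIONS

We write $\mathcal M=\mathrm{St}(n,r)$ and $T_x\mathcal M=\{v:x^\top v+v^\top x=0\}$. Matrices carry the Frobenius inner product and norm. For a random variable $Z$, put $\|Z\|_{L^k}=(\mathbb E|Z|^k)^{1/k}$. The symbol $\mathbb E_t$ denotes expectation given all samples drawn before iteration $t$. Equation $(j)$ of [S] is cited as (S.$j$).

## 3 Preliminaries

The Riemannian subdifferential $\partial_{\mathcal R}f(x)$ is the orthogonal projection of $\partial f(x)$ onto $T_x\mathcal M$. A measurable oracle returns $g(x,\zeta)\in T_x\mathcal M$, using a fresh independent sample at each call. Its mean and noise are

$$\bar g(x)=\mathbb E_\zeta\, g(x,\zeta),\qquad \xi(x,\zeta)=g(x,\zeta)-\bar g(x).$$

We number the assumptions as in [S].

**Assumption 3.1.** *For some $\rho>0$, the real-valued function $f+\frac\rho2\|\cdot\|^2$ is convex on $\mathbb R^{n\times r}$.*

**Assumption 3.2.** *The value $f^*=\min_{\mathcal M}f$ is finite.*

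**Assumption 3.3.** *All Riemannian subgradients of $f$ on $\mathcal M$ have norm at most $G$, where $G>0$.*

**Assumption 3.4.** *For every $x\in\mathcal M$, $\bar g(x)\in\partial_{\mathcal R}f(x)$.*

**Assumption 3.5.** *There are $\sigma>0$ and $\theta\ge1/2$ with $\mathbb E_\zeta\exp\{(\|\xi(x,\zeta)\|/\sigma)^{1/\theta}\}\le2$ for every $x\in\mathcal M$.*

**Assumption 3.6** ($p$-BCM)**.** *There are $\sigma\ge0$ and $p\in(1,2]$ with $\mathbb E_\zeta\|\xi(x,\zeta)\|^p\le\sigma^p$ for every $x\in\mathcal M$.*

By Assumption 3.1, $f$ is $L$-Lipschitz on a bounded open neighborhood of $\mathcal M$ for some $L$. Set $\kappa=\rho+L$. For $\bar\rho>\kappa$ and $x\in\mathcal M$, the Moreau envelope is

$$f_{1/\bar\rho}(x)=\min_{y\in\mathcal M}\Big\{f(y)+\frac{\bar\rho}2\|y-x\|^2\Big\}. \tag{2}$$

Let $\hat x$ be a minimizer, chosen measurably in $x$. The stationarity measure is $\Theta(x)=\bar\rho\|x-\hat x\|$. Along the iterates, we write $\Delta_t=f_{1/\bar\rho}(x_t)-f^*\ge0$.

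A retraction is a smooth map $\mathcal R:T\mathcal M\to\mathcal M$ with $\mathcal R_x(0)=x$ and $D\mathcal R_x(0)=\mathrm{id}$. By Lemma B.1, every retraction admits a constant $\beta\ge0$ such that

$$\|\mathcal R_x(v)-y\|^2\le\|x+v-y\|^2+\beta\|v\|^2\qquad(x,y\in\mathcal M,\ v\in T_x\mathcal M). \tag{3}$$

We abbreviate $A=(1+\beta)\kappa$.

**Remark 3.1.** *The algorithms in [S] are stated for any retraction, while its Lemma B.2 uses the polar retraction $\mathcal R_x(v)=(x+v)(I+v^\top v)^{-1/2}$. In that case $\beta=0$ and $A=\rho+L$. Our results cover every retraction.*

## 4 Main Results

Section 4.1 contains the main theorem, which concerns sub-Weibull noise. Section 4.2 treats the clipped method.

### 4.1 RIEMANNIAN SsGD UNDER SUB-WEIBULL NOISES

---

**Algorithm 1** Riemannian SsGD

Given $x_1\in\mathcal M$ and deterministic step sizes $\eta_t>0$, repeat for $t=1,\dots,T$:

1. Draw $\zeta_t$ and put $g_t=g(x_t,\zeta_t)$.
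2. Set $x_{t+1}=\mathcal R_{x_t}(-\eta_tg_t)$.

---

**Theorem 4.1.** *Under Assumptions 3.1–3.5, run Algorithm 1 and take $\bar\rho=3(\rho+L)$. For $\delta\in(0,1)$, put*

$$V_\delta=G^2+32\big(\theta\log(e/\delta)\big)^{2\theta}\sigma^2 .$$

*Then, with probability at least $1-\delta$,*

$$\sum_{t=1}^T\frac{\eta_t}{\sum_{s=1}^T\eta_s}\,\Theta(x_t)^2\le\frac{9\Delta_1+13AV_\delta\sum_{t=1}^T\eta_t^2}{\sum_{t=1}^T\eta_t}. \tag{4}$$

The proof is in Appendix C.1. It needs no summability condition on the step sizes.

Inequality (4) implies all three cases of Theorem 4.1 of [S]. The big-$O$ displays there abbreviate the explicit bounds (S.44), (S.47) and (S.49), writing $\rho$ for $\rho+L$ and $\log(1/\delta)$ for $\log(4/\delta)$. Those bounds have the same form as (4), with the following coefficients in the numerator. Here $\ell=\log(4/\delta)$ and $\beta=0$.

| Bound | $\Delta_1$ | $\kappa G^2\sum\eta_t^2$ | $\kappa\sigma^2\sum\eta_t^2$ | Term in $\max_t\eta_t$ |
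|---|---|---|---|---|
| [S], $\theta=1/2$ | 3 | 9 | $36e\,\ell$ | present |
| [S], $1/2<\theta\le1$ | 3 | 9 | $2130\,\ell^{2\theta}$ | present |
| [S], $\theta>1$ | 3 | 9 | $18(11\theta\ell)^{2\theta}$ | present, grows with $T$ |
| (4), all $\theta\ge1/2$ | 9 | 13 | at most $416(\theta\ell)^{2\theta}$ | absent |

Thus the right side of (4) is at most three times the corresponding bound of [S], even after the term in $\max_t\eta_t$ is deleted from the latter. The two usual step-size rules give the following rates.

**Corollary 4.1.** *In Theorem 4.1, let $\eta_t=\gamma/\sqrt t$ with $\gamma>0$. With probability at least $1-\delta$,*

$$\frac1T\sum_{t=1}^T\Theta(x_t)^2\le\frac{9\Delta_1/\gamma+13\gamma AV_\delta\log(eT)}{\sqrt T}.$$

**Corollary 4.2.** *In Theorem 4.1, suppose $\Delta_1>0$ and let $\eta_t\equiv\sqrt{\Delta_1/(AV_\delta T)}$. With probability at least $1-\delta$,*

$$\frac1T\sum_{t=1}^T\Theta(x_t)^2\le22\sqrt{\frac{A\Delta_1V_\delta}{T}}.$$

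The last bound contains no logarithm of $T$ for any $\theta$.

### 4.2 RIEMANNIAN CLIPPED SsGD UNDER $p$-BCM NOISES

---

**Algorithm 2** Riemannian clipped SsGD

Given $x_1\in\mathcal M$, a batch size $B\ge1$, step sizes $\eta_t$ and levels $\lambda_t$, repeat for $t=1,\dots,T$:

1. Average $B$ independent oracle outputs at $x_t$.
2. Let $g_t$ be the projection of this average onto the ball $\{v:\|v\|\le\lambda_t\}$.
3. Set $x_{t+1}=\mathcal R_{x_t}(-\eta_tg_t)$.

---

To treat unknown and known horizons together, let either $\tau_t=t$ for all $t$, or $\tau_t=T$ for all $t$. Put $H=\sum_{t=1}^T1/\tau_t$. Then $H\le\log(eT)$ in the first case and $H=1$ in the second.

**Theorem 4.2.** *Under Assumptions 3.1–3.4 and 3.6, take $\bar\rho=2(\rho+L)$. For $\lambda,\eta_0>0$, run Algorithm 2 with*

$$\lambda_t=\max\{2G,\lambda\tau_t^{1/p}\},\qquad\eta_t=\eta_0\min\Big\{\frac1{\lambda_t},\frac1{G\sqrt{\tau_t}}\Big\},$$

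*and put $m=4(\sigma/\lambda)^pB^{1-p}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\frac1T\sum_{t=1}^T\Theta(x_t)^2\le8\Big\{\frac{\Delta_1}{\eta_0}+2A\eta_0H+8(G+A\eta_0)\Big(2mH+\log\frac1\delta\Big)\Big\}\max\Big\{\frac{\lambda}{T^{(p-1)/p}},\frac G{\sqrt T}\Big\}. \tag{5}$$

*The expectation of the left side satisfies the same bound with $\log(1/\delta)$ deleted.*

The proof is in Appendix E. This recovers Theorems 4.2–4.5 of [S], the first in the form (S.78) that is proved there. The abbreviated display (S.18) omits the term of order $\kappa\eta_0\log(eT)$ that appears in (S.78). Remark E.1 shows how compactness removes this term, at the price of a problem-dependent constant.

## 5 Conclusion

The sub-Weibull guarantee for Riemannian SsGD follows from the in-expectation argument once the expectation is replaced by an $L^k$ norm with $k\approx\log(1/\delta)$. The only additional ingredient is a moment inequality for one random vector. The same proof covers every tail parameter and removes the factor $\log(T/\delta)^{\theta-1}$ from the earlier bound.

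## A A MOMENT INEQUALITY

**Lemma A.1.** *Let $X$ be a centered random vector in a Euclidean space, with $\mathbb E\exp\{(\|X\|/\sigma)^{1/\theta}\}\le2$ and $\theta\ge1/2$. For an integer $k\ge1$, put $s_k=32(\theta k)^{2\theta}\sigma^2$. Then, for every $c\ge0$, vector $a$ and real number $h$,*

$$\mathbb E\big(c+\|a+hX\|^2\big)^k\le\big(c+\|a\|^2+h^2s_k\big)^k .$$

*Proof.* The case $h=0$ is trivial, so by scaling we may take $h=1$. Put $z=c+\|a\|^2$ and $W=X-X'$, where $X'$ is an independent copy of $X$. Jensen's inequality in $X'$ gives

$$\mathbb E\big(c+\|a+X\|^2\big)^k\le\mathbb E\big(z+\|W\|^2+2\langle a,W\rangle\big)^k .$$

Expand the right side in powers of $\langle a,W\rangle$. The odd terms have mean zero because $W$ is symmetric. The even terms can only increase when $\langle a,W\rangle$ is replaced by $\sqrt z\,\|W\|$. Hence the right side is at most

$$\tfrac12\,\mathbb E\Big[(\sqrt z+\|W\|)^{2k}+(\sqrt z-\|W\|)^{2k}\Big]=\sum_{j=0}^k\binom{2k}{2j}z^{k-j}\,\mathbb E\|W\|^{2j}. \tag{6}$$

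For $1\le j\le k$, separating even and odd factors gives

$$\binom{2k}{2j}=\binom kj\prod_{i=1}^j\frac{2k-2i+1}{2i-1}\le\binom kj\frac{(2k)^j}{j!}\le\binom kj\Big(\frac{2ek}j\Big)^j .$$

Next, apply $u^q\le(q/e)^qe^u$ with $u=(\|X\|/\sigma)^{1/\theta}$ and $q=2\theta j$:

$$\mathbb E\|W\|^{2j}\le4^j\,\mathbb E\|X\|^{2j}\le\Big[8\sigma^2\Big(\frac{2\theta j}e\Big)^{2\theta}\Big]^j=\Big[\frac{s_k}4\Big(\frac{2j}{ek}\Big)^{2\theta}\Big]^j\le\Big(\frac{j\,s_k}{2ek}\Big)^j .$$

The last step uses $2j/(ek)\le1$ and $2\theta\ge1$. Therefore (6) is at most $\sum_{j=0}^k\binom kjz^{k-j}s_k^j=(z+s_k)^k$. $\square$

## B GEOMETRIC LEMMAS FOR THEOREM 4.1

For $x,y\in\mathcal M$ we have $(x-y)^\top(x-y)=2I-x^\top y-y^\top x$. Thus every symmetric $r\times r$ matrix $S$ satisfies

$$2\langle xS,x-y\rangle=\big\langle S,(x-y)^\top(x-y)\big\rangle. \tag{7}$$

**Lemma B.1.** *The polar retraction satisfies (3) with $\beta=0$. Every retraction satisfies (3) with some finite $\beta$.*

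*Proof.* Let $w=\mathcal R_x(v)$. For the polar retraction, $x+v=w+wS$ with $S=(I+v^\top v)^{1/2}-I\succeq0$. By (7), $\langle wS,w-y\rangle\ge0$, so $\|x+v-y\|^2\ge\|w-y\|^2$.

For a general retraction, $\|w-x-v\|\le C\|v\|^2$ with $C$ independent of $x$ and $v$. On the compact set where $\|v\|\le1$, this is Taylor's theorem. For $\|v\|>1$, it follows from $\|w-x\|\le2\sqrt r$. Since $\|w\|^2=r\le\|x+v\|^2$,

$$\|w-y\|^2-\|x+v-y\|^2\le-2\langle w-x-v,y\rangle\le2C\sqrt r\,\|v\|^2.\qquad\square$$

**Lemma B.2.** *Under Assumption 3.1, for $x\in\mathcal M$ and $g\in\partial_{\mathcal R}f(x)$,*

$$\bar\rho\,\langle g,x-\hat x\rangle\ge\frac{\bar\rho-\kappa}{2\bar\rho}\,\Theta(x)^2 .$$

*Proof.* The vector $g$ is the tangent projection of some $u\in\partial f(x)$, that is, $u=g+xS$ with $S=\frac12(x^\top u+u^\top x)$. The operator norm of $S$ is at most $\|u\|\le L$. Weak convexity and (7) give

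$$f(\hat x)-f(x)\ge\langle u,\hat x-x\rangle-\frac\rho2\|\hat x-x\|^2\ge\langle g,\hat x-x\rangle-\frac\kappa2\|\hat x-x\|^2 .$$

Taking $y=x$ in (2) gives $f(\hat x)-f(x)\le-\frac{\bar\rho}2\|\hat x-x\|^2$. Combine the two inequalities and multiply by $\bar\rho$. $\square$

## C ANALYSIS UNDER SUB-WEIBULL NOISES

### C.1 PROOF OF THEOREM 4.1

*Proof.* Fix an integer $k\ge1$. Write $b=\bar\rho/2$, $\partial_t=\bar g(x_t)$ and $\xi_t=g_t-\partial_t$. Define the potential

$$Z_t=\Delta_t+\frac13\sum_{i<t}\eta_i\Theta(x_i)^2,$$

and put

$$c_t=f(\hat x_t)-f^*+\frac13\sum_{i\le t}\eta_i\Theta(x_i)^2\ge0,\qquad a_t=x_t-\hat x_t-\eta_t\partial_t .$$

All three quantities are determined before $\zeta_t$ is drawn.

Test the minimum defining $f_{1/\bar\rho}(x_{t+1})$ at $y=\hat x_t$ and apply (3). This gives

$$Z_{t+1}\le U_t+\beta b\eta_t^2\|g_t\|^2,\qquad\text{where }U_t=c_t+b\|a_t-\eta_t\xi_t\|^2. \tag{8}$$

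Since $\bar\rho=3\kappa$, Lemma B.2 bounds the noiseless value of $U_t$:

$$c_t+b\|a_t\|^2=Z_t+\eta_t\Big(\frac13\Theta(x_t)^2-\bar\rho\langle\partial_t,x_t-\hat x_t\rangle\Big)+b\eta_t^2\|\partial_t\|^2\le Z_t+b\eta_t^2G^2 .$$

Conditionally on the past, apply Lemma A.1 to $X=\xi_t$, first with $(c,a,h)=(c_t,\sqrt b\,a_t,-\sqrt b\,\eta_t)$ and then with $(c,a,h)=(0,\partial_t,1)$. We obtain

$$\mathbb E_tU_t^k\le\big(Z_t+b\eta_t^2(G^2+s_k)\big)^k,\qquad\mathbb E_t\|g_t\|^{2k}\le(G^2+s_k)^k .$$

Take expectations and $k$-th roots. By (8) and Minkowski's inequality,

$$\|Z_{t+1}\|_{L^k}\le\|Z_t\|_{L^k}+(1+\beta)\,b\,\eta_t^2(G^2+s_k).$$

As $Z_1=\Delta_1$ and $(1+\beta)b=\frac32A$, summing over $t$ yields

$$\|Z_{T+1}\|_{L^k}\le\Delta_1+\frac32A(G^2+s_k)\sum_{t=1}^T\eta_t^2. \tag{9}$$

Choose $k=\lceil\log(1/\delta)\rceil\le\log(e/\delta)$, so that $G^2+s_k\le V_\delta$. By Markov's inequality, $Z_{T+1}$ exceeds $e$ times the right side of (9) with probability at most $e^{-k}\le\delta$. Finally, $\sum_{t\le T}\eta_t\Theta(x_t)^2\le3Z_{T+1}$. Since $3e<9$ and $9e/2<13$, this proves (4). $\square$

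### C.2 PROOF OF COROLLARIES 4.1 AND 4.2

*Proof.* For Corollary 4.1, multiply (4) by $\sum_t\eta_t$ and use $\eta_t\ge\gamma/\sqrt T$ and $\sum_t\eta_t^2\le\gamma^2\log(eT)$. For a constant step $\eta$, the right side of (4) equals $9\Delta_1/(\eta T)+13AV_\delta\eta$. The stated choice of $\eta$ gives Corollary 4.2. $\square$

## D A CLIPPING LEMMA FOR THEOREM 4.2

**Lemma D.1.** *In the setting of Theorem 4.2, let $\partial_t=\bar g(x_t)$ and $u_t=(g_t-\partial_t)/(2\lambda_t)$. Then*

$$\|u_t\|\le1,\qquad\mathbb E_t\|u_t\|^2\le m/\tau_t,\qquad\|\mathbb E_tu_t\|\le m/\tau_t .$$

*Proof.* Condition on the past. Let $X_1,\dots,X_B$ be the noises in the batch, and let $W_i=X_i-X_i'$ be their independent symmetrizations. Let $\epsilon_i$ be independent uniform signs. Jensen's inequality, applied first to the copies and then to the signs, gives

$$\mathbb E_t\Big\|\sum_iX_i\Big\|^p\le\mathbb E_t\Big\|\sum_i\epsilon_iW_i\Big\|^p\le\mathbb E_t\Big(\sum_i\|W_i\|^2\Big)^{p/2}\le\sum_i\mathbb E_t\|W_i\|^p\le4B\sigma^p .$$

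Hence $q=(B\lambda_t)^{-1}\sum_iX_i$ is centered and satisfies $\mathbb E_t\|q\|^p\le m/\tau_t$.

The vector $g_t$ is the projection of $\partial_t+\lambda_tq$ onto the ball of radius $\lambda_t$, and $\|\partial_t\|\le\lambda_t/2$. The projection is nonexpansive and fixes $\partial_t$, so $\|u_t\|\le\min\{1,\|q\|\}$. In particular $\|u_t\|^2\le\|q\|^p$, which proves the first two claims.

The distance moved by the projection, divided by $\lambda_t$, is

$$\|2u_t-q\|\le\big(\|q\|-\tfrac12\big)_+\le2\|q\|^p .$$

Since $\mathbb E_tq=0$, the third claim follows. $\square$

## E ANALYSIS UNDER $p$-BCM NOISES

### E.1 PROOF OF THEOREM 4.2

*Proof.* Put $w_t=\bar\rho(x_t-\hat x_t)$, so that $\|w_t\|=\Theta(x_t)$. With $\bar\rho=2\kappa$, Lemma B.2 gives $\langle w_t,\partial_t\rangle\ge\|w_t\|^2/4$, and therefore $\|w_t\|\le4G$. Testing the envelope at $\hat x_t$ and using (3),

$$\Delta_{t+1}\le\Delta_t-\eta_t\langle w_t,g_t\rangle+A\eta_t^2\|g_t\|^2 .$$

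Substitute $g_t=\partial_t+2\lambda_tu_t$, and use $\eta_t\lambda_t\le\eta_0$ and $\eta_t^2G^2\le\eta_0^2/\tau_t$. This gives

$$\frac{\eta_t}4\Theta(x_t)^2\le\Delta_t-\Delta_{t+1}+\frac{2A\eta_0^2}{\tau_t}+Y_t,\qquad Y_t=-2\eta_t\lambda_t\langle w_t,u_t\rangle+8A\eta_0^2\|u_t\|^2. \tag{10}$$

Let $K=8\eta_0(G+A\eta_0)$. By Lemma D.1, $|Y_t|\le K\|u_t\|\le K$ and $\mathbb E_tY_t\le Km/\tau_t$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E_te^{Y_t/K}\le1+2m/\tau_t\le e^{2m/\tau_t}. \tag{11}$$

The tower property gives $\mathbb E\exp(\sum_tY_t/K)\le e^{2mH}$. By Markov's inequality and (10), with probability at least $1-\delta$,

$$\frac14\sum_{t=1}^T\eta_t\Theta(x_t)^2\le\Delta_1+2A\eta_0^2H+K\Big(2mH+\log\frac1\delta\Big).$$

Because $\mathbb E\sum_tY_t\le KmH$, the same bound holds in expectation without the logarithm. Both claims now follow from $\eta_t\ge\eta_T$ and

$$\frac1{T\eta_T}\le\frac2{\eta_0}\max\Big\{\frac\lambda{T^{(p-1)/p}},\frac G{\sqrt T}\Big\}.\qquad\square$$

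**Remark E.1.** For $\tau_t=t$, inequality (5) also holds with $H$ replaced by $4$ and $\Delta_1$ replaced by $\Omega=\max_{\mathcal M}f-f^*$.

To see this, multiply (10) by $\omega_t=\eta_T/\eta_t$. These weights are nondecreasing and satisfy $\omega_t\le\min\{1,2\sqrt{t/T}\}$, so $\sum_t\omega_t/t\le4$. Since $0\le\Delta_t\le\Omega$, summation by parts gives $\sum_t\omega_t(\Delta_t-\Delta_{t+1})\le\Omega$. The calculation in (11) gives $\mathbb E_te^{\omega_tY_t/K}\le e^{2m\omega_t/t}$, and the proof ends as before.

This bound has no $\log T$. With $\log(1/\delta)$ read as $\log(4/\delta)$, as elsewhere in [S], it implies (S.18) with an implied constant that also depends on $\Omega/(G\eta_0)$.
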